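# Market Research with Interdependent Values and Multidimensional Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study profit maximization when the designer knows how traders' bounded values depend on their signals, but not the distribution from which the signals are independently drawn. Signals may be multidimensional and the interdependence is arbitrary. First, we consider a monopolist who can always exclude a buyer, with signals that have a common positive, continuous density on a cube. We give a distribution-free, ex post incentive compatible mechanism whose profit per capita approaches that of the best ex post mechanism for the true distribution, uniformly over value functions and feasibility constraints. For Hölder densities and zero costs, its proportional loss has the best possible worst-case order, up to a negligible additive term. Second, we prove convergence for a broker facing any bounded densities, provided the two sides grow in proportion and he may discard units. If he must clear the market exactly, convergence can fail for every mechanism.

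## 1 Introduction

Consider an agency that sells mineral leases to many firms. Each firm knows its own drilling costs and holds a geological survey that the other firms would like to see. Environmental rules limit which leases can be worked together. The most profitable selling procedure depends on the distribution of costs and surveys. In the spirit of Wilson [20], the agency would like a procedure that does not require it to know this distribution.

Baliga and Vohra [2] and Segal [18] show that, with one-dimensional private values, a designer facing many traders can learn the distribution from the bids and lose nothing per capita in the limit. Loertscher and Marx [13] achieve this with a clock auction. These papers rely on the known form of the optimal mechanism (Myerson [16]), into which an estimate can be inserted. Baliga and Vohra close by asking for an extension to interdependent values. Chawla, Fu and Karlin [4] raise a similar question.

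Our agency faces two obstacles. No formula is known for its optimal mechanism. Also, a good estimate of one firm's distribution need not give a good estimate of the joint distribution. Small errors compound across firms, so the estimated and true joint distributions can be almost mutually singular. A mechanism optimized for the estimate is then optimized mostly for profiles that will not occur.

Earlier work imposes additional structure. Balcan et al. [1] treat multidimensional private values with unlimited supply. Distribution-free approximation guarantees are known for one-dimensional values under downward-closed constraints [6, 9], for unit-demand bidders [5], and for one-dimensional interdependent signals under single-crossing and regularity conditions [17]. Kojima and Yamashita [12] construct an asymptotically efficient ex post double auction with interdependent values. Hashimoto [10] constructs ex post mechanisms that approximate those of a continuum economy. General results on learning and misspecification are given by Gonczarowski and Weinberg [8], Brustle, Cai and Daskalakis [3] and Makur et al. [15]. They require each trader's distribution to be known more precisely as the number of traders grows, which is the second obstacle above.

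We show that neither obstacle matters when buyers can be excluded. Theorem 1 says that the cost of misspecification does not compound. Suppose production is costless and no single signal can change the likelihood ratio between the true and the assumed distribution by more than a factor $\kappa$. Then an optimal ex post mechanism for the assumed distribution earns at least $1/\kappa^2$ of the true optimum. This holds for any number of buyers, and it is sharp already for two.

We then study the two models of [2], with bounded, known value functions and multidimensional signals. In both we use the same adaptive mechanism: the ex post mechanism that is optimal for a uniform prior over histograms. This is Segal's Bayesian proposal with one particular prior, but our guarantees hold for each true distribution separately.

For the monopolist, the loss per capita vanishes whenever the density is positive and continuous (Theorem 2). We need no single-crossing condition, no informational smallness and no limit economy. With zero costs and $\beta$-Hölder densities on $[0,1]^d$ bounded away from zero, the worst-case proportional loss with $n$ buyers is of order $(\log n/n)^{\beta/(2\beta+d)}$, up to an additive $n^{-2}$. No ex post mechanism improves on this order (Theorem 3).

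For the broker, bounded densities suffice if the two sides grow in proportion and units can be discarded (Theorem 4). When values depend on the other traders only through the empirical distributions of signals, and do so continuously, he also attains the Bayesian optimum in the limit. Under the exact market clearing required in [2], however, the result of that paper does not extend to arbitrary interdependent values (Theorem 5).

The idea behind Theorem 1 is that an optimal ex post mechanism must be nearly optimal on every region of profiles, however unlikely. Otherwise we could splice in a better mechanism on that region, excluding the buyers whose reports could move the profile across its boundary. We apply this to the level sets of the likelihood ratio and integrate. The splice is related to the consensus estimates of Goldberg and Hartline [7] and the cross-checking of Ha and Hartline [9]. They use exclusion to build a mechanism, whereas we use it only in the analysis.

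## 2 Monopoly Pricing

There are $n$ buyers. Buyer $i$ observes a signal $t_i\in T=[0,1]^d$, and $t=(t_1,\dots,t_n)$. He receives an outcome from a measurable set $A_i$ that contains a null outcome $0$. His value for outcome $x_i$ is $v_i(x_i,t)\in[0,1]$, with $v_i(0,t)=0$, and his utility is value less payment. The functions $v_i$ are measurable, known to the seller and otherwise arbitrary. Privately known taste parameters are part of the signal.

The seller chooses from a nonempty feasible set $X\subseteq\prod_i A_i$ at a bounded measurable cost $C\ge0$, with $C(0)=0$. We assume that **buyers can be excluded**: replacing any coordinate of a feasible allocation by $0$ preserves feasibility and does not raise the cost. We call these data a *market*. Combinatorial auctions and matching markets are examples. To allow randomization, let the elements of $A_i$ be lotteries and let $X$ consist of the jointly implementable profiles of lotteries.

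A *mechanism* is a measurable pair $(x,p)$ with $x(t)\in X$ and $p_i(t)\ge0$ such that, for all $i$, $t$ and $s\in T$,

$$v_i(x_i(t),t)-p_i(t)\ \ge\ v_i(x_i(s,t_{-i}),t)-p_i(s,t_{-i}),\tag{1}$$

$$v_i(x_i(t),t)-p_i(t)\ \ge\ 0.\tag{2}$$

These are ex post incentive compatibility and individual rationality. With private values, (1) says that truth-telling is a dominant strategy. Note that $p_i\le1$.

Call the map $s\mapsto(x_i(s,t_{-i}),p_i(s,t_{-i}))$ buyer $i$'s *menu* at $t_{-i}$. Conditions (1) and (2) restrict each menu separately, and only feasibility links different menus. The *null menu*, identically $(0,0)$, satisfies both conditions.

For a distribution $P$ of profiles, let $\Pi_P(x,p)=E_P[\sum_i p_i-C(x)]$, and let $\mathrm{OPT}(P)$ be its supremum over mechanisms. A mechanism is *$\eta$-optimal* for $P$ if it earns at least $\mathrm{OPT}(P)-\eta$.

Our first result holds for any measurable signal spaces and does not require independence.

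**Theorem 1** *Let $Q$ have density $L$ with respect to $P$. Suppose there are measurable functions $\ell_i,\bar\ell_i$ and a constant $\Lambda$ such that*

$$0<\ell_i(t_{-i})\le L(t)\le\bar\ell_i(t_{-i})\le\Lambda\quad\text{for all } i,t,$$

*and put $\kappa_i=\bar\ell_i/\ell_i$. If $(x^*,p^*)$ is $\eta$-optimal for $P$, then every mechanism $(x,p)$ satisfies*

$$E_Q\Big[\sum_i\kappa_i\,p_i^*-C(x^*)\Big]\ \ge\ E_Q\Big[\sum_i\frac{p_i}{\kappa_i}-C(x)\Big]-\Lambda\eta.\tag{3}$$

*In particular, if $C=0$ and all $\kappa_i\le\kappa$, any optimal mechanism for $P$ earns at least $\mathrm{OPT}(Q)/\kappa^2$ under $Q$.*

**Proof:** Fix $z\in(0,\Lambda)$. Give buyer $i$

- his menu from $(x,p)$ if $z<\ell_i(t_{-i})$;
- his menu from $(x^*,p^*)$ if $z\ge\bar\ell_i(t_{-i})$;
- the null menu otherwise.

The choice does not depend on $t_i$, so (1) and (2) hold.

If $z<L(t)$, no buyer is in the second case, so the allocation is $x(t)$ with some buyers excluded. If $z\ge L(t)$, no buyer is in the first case, so the allocation is $x^*(t)$ with some buyers excluded. Thus the allocation is feasible, and it costs at most $C(x(t))$ or $C(x^*(t))$ respectively.

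This mechanism earns at most $\Pi_P(x^*,p^*)+\eta$ under $P$. Cancelling common terms gives

$$E_P\Big[\sum_i 1_{\{z<\ell_i\}}p_i-1_{\{z<L\}}C(x)\Big]\le E_P\Big[\sum_i 1_{\{z<\bar\ell_i\}}p_i^*-1_{\{z<L\}}C(x^*)\Big]+\eta.$$

Integrating over $z\in(0,\Lambda)$,

$$E_P\Big[\sum_i\ell_ip_i-L\,C(x)\Big]\le E_P\Big[\sum_i\bar\ell_ip_i^*-L\,C(x^*)\Big]+\Lambda\eta.$$

Since payments are nonnegative, $\ell_i\ge L/\kappa_i$ and $\bar\ell_i\le\kappa_iL$, this implies (3). ∎

**Remark 1** The factor $\kappa^2$ is sharp. Take one object and two buyers with signals in $\{0,1\}$, and let buyer $i$'s value be $t_j(1+t_i)/2$, where $j\ne i$. Under $P$ the signals are independent and equal $1$ with probability $q<1/2$. By (1) and (2), buyer $i$ pays at most $q\,x_i(1,1)/2$ in expectation. It is therefore optimal to offer the object to buyer 1 alone, at price $1/2$. Let $Q$ multiply the odds of $t_1=1$ by $\kappa$ and divide the odds of $t_2=1$ by $\kappa$. As $q\to0$, making the offer to buyer 2 instead earns $\kappa^2$ times as much under $Q$.

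Now suppose the signals are independent draws from an unknown density $f$. We write $\Pi_f$ and $\mathrm{OPT}(f)$ for the corresponding profits.

Divide $T$ into $K=k^d$ equal cubes, called *cells*. Define an artificial distribution $P$ as follows. Draw the vector of cell probabilities uniformly from the simplex. Then draw the signals independently with these probabilities, uniformly within cells. By Laplace's rule of succession, the density of one signal under $P$, given $m$ others, is

$$\hat f(s)=\frac{K\,(1+\nu(s))}{m+K},\tag{4}$$

where $\nu(s)$ counts those of the $m$ signals that lie in the cell of $s$. For $m<n$ this is at least $1/n$, so the density of $P$ is at least $n^{-n}$.

The **adaptive mechanism** is any mechanism $(x^*,p^*)$ that is $e^{-n^2}$-optimal for $P$. The tolerance only serves to guarantee existence. The mechanism does not depend on $f$, and it satisfies (1), (2) and feasibility at every profile.

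Fix $a\in(0,1)$, $b>0$ and $\beta\in(0,1]$. Let $\mathcal F$ be the set of densities with $f\ge a$ and $|f(s)-f(s')|\le b\|s-s'\|_\infty^\beta$. Put

$$\rho_n=(\log n/n)^{\beta/(2\beta+d)},\qquad k_n=\big\lceil (n/\log n)^{1/(2\beta+d)}\big\rceil.$$

**Theorem 2** *Let $f$ be positive and continuous, and let $K\to\infty$ with $K\log n/n\to0$. There are numbers $\delta_n\to0$ such that, for all large $n$ and every market with $n$ buyers, the adaptive mechanism satisfies*

$$\Pi_f(x^*,p^*)\ge\mathrm{OPT}(f)-\delta_n n.$$

*If $C=0$, it also satisfies*

$$\Pi_f(x^*,p^*)\ge(1-\delta_n)\,\mathrm{OPT}(f)-n^{-2}.$$

*With $k=k_n$, these bounds hold uniformly over $f\in\mathcal F$ with $\delta_n=O(\rho_n)$.*

**Proof:** Suppose $a\le f\le B$. Let $Q$ be the true distribution of profiles, so that $L=dQ/dP\le\Lambda:=(Bn)^n$. By (4), for fixed $t_{-i}$,

$$L(s,t_{-i})\ \text{ is proportional to }\ \frac{f(s)}{1+\nu_i(s)},\tag{5}$$

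where $\nu_i$ counts the other $n-1$ signals. Let $\ell_i$ and $\bar\ell_i$ be the infimum and supremum of $L(\cdot,t_{-i})$. They are measurable because there are finitely many cells. By (5), $\kappa_i\le nB/a$ always.

Let $\omega$ be the largest oscillation of $\log f$ on a cell, and let

$$\gamma=\sqrt{\frac{21K\log n}{a(n-1)}}.$$

Both tend to zero. The count $\nu_i$ in a cell $c$ is binomial with mean $\mu_c=(n-1)\int_c f\ge a(n-1)/K$. By the Chernoff bound, it differs from $\mu_c$ by more than $\gamma\mu_c$ with probability at most $2e^{-\gamma^2\mu_c/3}\le2n^{-7}$. Also $1/\mu_c\le\gamma$. Hence, outside an event of probability at most $2n^{-5}$, every ratio $(1+\nu_i)/\mu_c$ lies in $[1-\gamma,1+2\gamma]$. On each cell, $f$ is within a factor $e^{\omega}$ of its average. So outside that event, (5) gives

$$\kappa_i\le\kappa:=e^{2\omega}\,\frac{1+2\gamma}{1-\gamma}\quad\text{for all } i.$$

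Apply (3). The exceptional event contributes $O(n^{-3})$ to the payment terms, and $\Lambda e^{-n^2}=o(n^{-3})$. For large $n$, every mechanism $(x,p)$ therefore satisfies

$$E_Q\Big[\kappa\sum_ip_i^*-C(x^*)\Big]\ge E_Q\Big[\frac1\kappa\sum_ip_i-C(x)\Big]-n^{-2}.$$

Revenue never exceeds $n$, and $\kappa^{-2}\ge1-2(\kappa-1)$. Both claims follow with $\delta_n=2(\kappa-1)+n^{-3}$.

For $f\in\mathcal F$ we may take $B=1+b$, and $\omega\le bk^{-\beta}/a$. With $k=k_n$, both $\omega$ and $\gamma$ are $O(\rho_n)$. ∎

The rate $\rho_n$ is the classical rate for estimating a Hölder density in the supremum norm. It cannot be improved, even when a single object is for sale.

**Theorem 3** *There is $c>0$ such that, for all large $n$, some single-object auction with $n$ buyers, interdependent values and $C=0$ has the following property. For every mechanism, randomized or not, there is $f\in\mathcal F$ with*

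$$\mathrm{OPT}(f)\ge\frac1{3n}\qquad\text{and}\qquad\Pi_f\le(1-c\rho_n)\,\mathrm{OPT}(f).$$

**Proof:** We first choose the densities. Let $k=k_n$ and $\varepsilon=c_0k^{-\beta}$, where $c_0$ is a small constant. The *core* of a cell is the concentric cube with half its side. For each cell $\theta$, let $\psi_\theta:T\to[0,1]$ be a $4k$-Lipschitz function that equals $1$ on the core and $0$ outside $\theta$. Put

$$f_\theta=(1-\varepsilon\psi_\theta)/Z,$$

where $Z\in[1-\varepsilon,1]$ normalizes. If $c_0\le b/8$ and $n$ is large, then $f_\theta\in\mathcal F$.

Next we choose the values. Let $m$ be a large multiple of $4kn$, and divide $T$ into small cubes of side $1/m$. Let $z_i\in(\mathbb Z/m)^d$ index the small cube containing $t_i$, and put $\sigma=\sum_iz_i$. If $\sigma=0$, every buyer has value $1$. Otherwise the buyer whose index is congruent modulo $n$ to the first coordinate of $\sigma$ has value $1/2$, and the others have value $0$.

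Let $x_i$ denote buyer $i$'s probability of winning. Define

$$d\mu_\theta=m^d\,1_{\{\sigma=0\}}\prod_jf_\theta(t_j)\,dt,\qquad W_\theta(x)=\int\sum_i\frac{x_i(t)}{f_\theta(t_i)}\,d\mu_\theta.$$

By (1), a buyer with a strictly higher value at the same $t_{-i}$ wins with weakly higher probability. So, by (2), a buyer with value $1/2$ pays at most $\frac12E[x_i\mid\sigma=0,t_{-i}]$.

Let $m\to\infty$ with $n$ fixed. Given $t_{-i}$, the probability that buyer $i$ has value $1/2$ tends to $1/n$. Exactly one small cube makes $\sigma=0$, and its probability is $(1+o(1))m^{-d}f_\theta(t_i)$ for $t_i$ in that cube. These limits are uniform, and the revenue collected on $\{\sigma=0\}$ vanishes. We may therefore fix $m$ so that every mechanism satisfies

$$\Pi_{f_\theta}\le\frac{W_\theta(x)}{2n}+n^{-2}\quad\text{for all }\theta.\tag{6}$$

Conversely, take any rule that selects one buyer at each $z$ with $\sigma=0$. Offer buyer $i$ the object at price $1/2$ if he is selected at the unique such $z$ consistent with $t_{-i}$. This is feasible: when $\sigma=0$ only one buyer has an offer, and otherwise only one has positive value. By the same limits, for large $m$ all these mechanisms earn at least $W_\theta(x)/(2n)-n^{-2}$.

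It remains to compare values of $W_\theta$ as $n\to\infty$. We have $d\mu_\theta=f_\theta(t_n)\,d\mu'_\theta=(1+O(\varepsilon))\,d\mu'_\theta$, where $\mu'_\theta$ draws $t_1,\dots,t_{n-1}$ independently from $f_\theta$ and then draws $t_n$ uniformly subject to $\sigma=0$. Write $|\mu_\theta|$ for the total mass, and put $\varepsilon'=\varepsilon/(1-\varepsilon)$. Then

$$Z\le 1/f_\theta(s)\le Z\big(1+\varepsilon'1_{\{s\in\theta\}}\big),$$

with equality on the right when $s$ is in the core.

A seller who knows $\theta$ can select a buyer in its core whenever there is one. Since $n/K\to\infty$, he obtains

$$W_\theta\ge Z\big(|\mu_\theta|+(1-o(1))\varepsilon'\big).\tag{7}$$

For an arbitrary mechanism, the cell containing the winner's signal is, under $\mu'_\theta$, a randomized estimator of $\theta$ from $n-1$ observations. Each observation has Kullback–Leibler divergence at most $\int(f_\theta-1)^2\le4\varepsilon^2/K$ from the uniform distribution. By Fano's inequality, for some $\theta$ the estimator is correct with probability at most

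$$\frac{4n\varepsilon^2/K+\log2}{\log K}\le\frac{4c_0^2\log n+\log2}{\log K}.$$

This is at most $1/2$ for small $c_0$ and large $n$. For that $\theta$,

$$W_\theta(x)\le Z\big(|\mu_\theta|+(\tfrac12+o(1))\varepsilon'\big).\tag{8}$$

Every mechanism has $W_\theta\le1+o(1)$, so (6) and (7) give $\mathrm{OPT}(f_\theta)=(1+o(1))/(2n)$. Comparing (7) and (8), the given mechanism loses a fraction at least $(\frac12-o(1))\varepsilon-O(1/n)$ of this. Since $\varepsilon$ is of order $\rho_n$ and $n\rho_n\to\infty$, the theorem follows. ∎

**Remark 2** In Theorem 3 the loss is at least of order $\rho_n/n$, so the additive term $n^{-2}$ in Theorem 2 is negligible by comparison. The lower bound uses interdependence. We do not claim that $\rho_n$ is the best rate for private values.

## 3 Markets with a Broker

There are now $M$ buyers, each wanting one unit of a good, and $N$ sellers, each owning one. Put $n=M+N$. Signals in $T$ are independent, with density $f$ for buyers and $h$ for sellers. Trader $i$ values a unit at $v_i(t)\in[0,1]$, where $v_i$ is any known measurable function.

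Let $x_i(t)$ be the probability that trader $i$ ends up holding a unit. We distinguish two feasibility conditions:

$$\text{free disposal: }\sum_ix_i(t)\le N,\qquad\text{exact clearing: }\sum_ix_i(t)=N.$$

In either case the probabilities can be implemented by a lottery that meets the condition in every realization.

Transfers are normalized so that a buyer pays, and a seller receives, an amount in $[0,1]$. For a buyer, $p_i$ is his payment. For a seller, $p_i$ is one minus his receipt. The broker's profit is then $\sum_ip_i-N$. Incentive compatibility is (1), with $v_i(x_i,t)=v_i(t)x_i$. Individual rationality is $v_ix_i-p_i\ge0$ for buyers and $v_ix_i-p_i\ge v_i-1$ for sellers. The admissible menus form a convex set that contains the null menu. For a seller, the null menu means selling at price $1$.

We begin with free disposal. Let $P$ apply the construction of Section 2 independently to the two sides. The adaptive mechanism is again any $e^{-n^2}$-optimal mechanism for $P$. Let $\bar f$ and $\bar h$ be the cell averages of the densities, and put

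$$\Delta=\max\{\|f-\bar f\|_1,\|h-\bar h\|_1\}+3\sqrt{K/\min(M,N)}.$$

**Theorem 4** *Suppose there is free disposal, $f,h\le B$ and $M,N\ge16$. For all $n$ above a threshold depending only on $B$, and for all value functions, the adaptive mechanism earns at least*

$$\mathrm{OPT}(f,h)-\frac{73\,n^2\Delta}{N}-n^{-2}.$$

*In particular, if $M$ and $N$ grow in proportion, $K\to\infty$ and $K/n\to0$, the loss per capita tends to zero uniformly over value functions.*

The densities may vanish or jump, so the ratios $\kappa_i$ of Theorem 1 may be infinite. We replace the splice by a small random perturbation. Any excess allocation it creates is recovered from the many traders who hold units.

**Proof:** Let $Q$ be the true distribution. Let $L$, $L_i$ and $L_{ij}$ be the likelihood ratios of $Q$ to $P$ for $t$, $t_{-i}$ and $t_{-ij}$. Each is at most $(Bn)^n$.

Write $f_i$ for trader $i$'s true density. Let $\hat f_i$ be the estimate (4) for his side, computed without his report, and let $\hat f_{ij}$ also omit $j$'s report. Put

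$$u_i=\frac{f_i(t_i)}{\hat f_i(t_i)},\qquad u_{ij}=\frac{f_i(t_i)}{\hat f_{ij}(t_i)}.$$

Then $L=u_jL_j$ and $L_j=u_{ij}L_{ij}$.

*Step 1: estimates.* With $m$ observations, (4) is a mixture of the ordinary histogram and the uniform density, with weight $K/(m+K)\le\frac12\sqrt{K/m}$ on the latter. By Cauchy–Schwarz, the ordinary histogram has expected $L^1$ distance at most $\sqrt{K/m}$ from its mean. Here $m\ge\min(M,N)-2$, so each of our estimates $\hat f$ of $f_i$ satisfies

$$E_Q\|\hat f-f_i\|_1+\frac K{m+K}\le\Delta.\tag{9}$$

Let $\nu_{ij}$ count the traders on $i$'s side, other than $i$ and $j$, whose signals lie in $i$'s cell. Write $u_i=\theta u_{ij}$, where $\theta=\hat f_{ij}(t_i)/\hat f_i(t_i)$. If $i$ and $j$ are on opposite sides, $\theta=1$. If they are on the same side, which has $m$ members, then

$$\theta=\frac{1+\nu_{ij}}{1+\nu_{ij}+\iota}\cdot\frac{m-1+K}{m-2+K},$$

where $\iota\in\{0,1\}$ indicates that they share a cell. In both cases $\frac12\le\theta\le2$ and $|1-\theta|\le1/(1+\nu_{ij})$. Hence

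$$|1-u_i|\le D_{ij}:=2|1-u_{ij}|+\frac1{1+\nu_{ij}},$$

and $D_{ij}$ does not depend on $t_j$. Whenever $u_i\le4$ and $j\ne i$, it follows that

$$|L_j-L|=L_{ij}\,u_{ij}\,|1-u_j|\le8L_{ij}D_{ji}.\tag{10}$$

Define

$$\Gamma_i=\sum_{j\ne i}L_{ij}D_{ji},\qquad G_i=\big\{\#\{j\ne i:u_{ji}>2\}\le N/8\big\}.$$

Both depend only on $t_{-i}$. Weighting $P$ by $L_{ij}$ gives $t_{-ij}$ its true distribution and gives $t_j$ the conditional density $\hat f_{ji}$. So (4) and (9) imply $E_P[L_{ij}D_{ji}]\le2\Delta$. Also

$$Q(u_{ji}>2)\le2E_Q\int(f_j-\hat f_{ji})^+\le\Delta.$$

Summing over $j$ and using Markov's inequality,

$$E_P\Gamma_i\le2n\Delta,\qquad Q(G_i^c)\le8n\Delta/N.\tag{11}$$

*Step 2: the perturbation.* Let $(x^*,p^*)$ be the adaptive mechanism and $(x,p)$ any mechanism. Put

$$\alpha_i=L_i1_{G_i},\qquad\alpha_i^*=L_i+\frac{32}N\Gamma_i,\qquad\varepsilon=(Bn)^{-2n}.$$

For large $n$ we have $\varepsilon\alpha_i^*\le1$, $\varepsilon L\le1$ and $\varepsilon\sum_i\alpha_i\le N/2$ everywhere. Define

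$$(x_i',p_i')=\varepsilon\alpha_i\,(x_i,p_i)+(1-\varepsilon\alpha_i^*)\,(x_i^*,p_i^*).$$

The weights depend only on $t_{-i}$, and $\alpha_i\le\alpha_i^*$. Each new menu is thus a mixture of two admissible menus and the null menu, so it is admissible.

We check feasibility at a given $t$. Let $S=\sum_ix_i^*(t)$. There is nothing to prove if $S\le N/2$ or if all $\alpha_i$ vanish. Otherwise some event $G_l$ occurs. Since $u_j>4$ implies $u_{jl}>2$ for $j\ne l$, at most $N/8+1$ traders have $u_j>4$. For every $j$, therefore,

$$\sum_{i\ne j,\ u_i\le4}x_i^*\ \ge\ \frac N2-\frac N8-2\ \ge\ \frac N4.$$

Together with (10), this gives $\frac{32}N\sum_i\Gamma_ix_i^*\ge\sum_j|L_j-L|$. Since $|x_i-x_i^*|\le1$,

$$\sum_i(\alpha_ix_i-\alpha_i^*x_i^*)\le\sum_iL_i(x_i-x_i^*)-\sum_i|L_i-L|\le L\sum_i(x_i-x_i^*)\le L(N-S).$$

Hence $\sum_ix_i'\le S+\varepsilon L(N-S)\le N$.

*Step 3: profits.* Since $(x',p')$ is a mechanism, near-optimality for $P$ gives

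$$\sum_iE_P[\alpha_ip_i]\le\sum_iE_P[\alpha_i^*p_i^*]+e^{-n^2}/\varepsilon.$$

The last term is at most $n^{-2}$ for large $n$. By (9), $|E_P[L_i\varphi]-E_Q\varphi|\le\Delta/2$ for any measurable $\varphi$ with values in $[0,1]$. Using (11),

$$E_P[\alpha_ip_i]\ge E_Qp_i-\frac\Delta2-\frac{8n\Delta}N,\qquad E_P[\alpha_i^*p_i^*]\le E_Qp_i^*+\frac\Delta2+\frac{64n\Delta}N.$$

Summing over $i$ proves the bound. Cell averages of any density converge to it in $L^1$ as $K\to\infty$, which gives the last assertion. ∎

**Remark 3** Baliga and Vohra [2, Remark 2] observe that inserting leave-one-out histograms into the optimal trading rule destroys incentive compatibility, and so they split the market in two. Here the leave-one-out histograms are the conditional distributions of a single prior. Optimizing against that prior respects every incentive constraint and keeps the market whole.

The benchmark in [2] allows Bayesian mechanisms. We recover that benchmark when each signal has little effect on the values of others.

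**Corollary 1** *Assume the conditions of the last assertion of Theorem 4. Suppose a buyer's value is $v_B(t_i,\mu)$ and a seller's is $v_S(t_i,\mu)$, where $\mu$ is the pair of empirical distributions of signals and $v_B,v_S$ are fixed and jointly continuous (in the weak topology for $\mu$). Then the adaptive mechanism earns, up to $o(n)$, at least as much as any Bayesian incentive compatible, interim individually rational mechanism designed for $f$ and $h$.*

**Proof:** Let $w_B(s)$ and $w_S(s)$ be the values when $\mu$ is replaced by the true distributions. For $\lambda\in[0,1]$ define

$$R_B(\lambda)=\sup_{r\in[0,1]}(r-\lambda)\Pr(w_B\ge r),\qquad R_S(\lambda)=\sup_{r\in[0,1]}(\lambda-r)\Pr(w_S\le r),$$

and let $V=\min_\lambda[MR_B(\lambda)+NR_S(\lambda)]$. By Theorem 4, it suffices to show that Bayesian profit is at most $V+o(n)$ and that $\mathrm{OPT}(f,h)\ge V-o(n)$.

The first bound uses a version of the discounting argument in [1, 14]. By uniform continuity and the law of large numbers, $\varepsilon:=E\sup_s|v_i(s,t_{-i})-w_B(s)|\to0$ for a buyer $i$. Let $q(s)$ and $\pi(s)$ be his interim allocation and payment, and put

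$$U(y)=\max\Big\{0,\ \sup_s\,[yq(s)-\pi(s)]\Big\}.$$

At a signal with $w_B=w$, the interim constraints give $wq-\pi\ge U(w)-2\varepsilon$. For $\theta\in(0,1]$ put $w'=w+\theta(w-\lambda)$. Since $U(w')\ge w'q-\pi$,

$$\pi-\lambda q\le\frac{U(w')-(1+\theta)U(w)}\theta+\frac{4\varepsilon}\theta.$$

On $[-1,2]$, $U$ is a nonnegative constant plus a mixture, of total mass at most one, of functions $(y-r)^+$. The constant contributes a nonpositive amount to the first fraction. The function $(y-r)^+$ contributes at most $(1+\theta)(r'-\lambda)^+1_{\{w\ge r'\}}$, where $r'=(r+\theta\lambda)/(1+\theta)$. Thus $E[\pi-\lambda q]\le R_B(\lambda)+\theta+4\varepsilon/\theta$.

A seller is a buyer of the right to sell. Replacing $w$ and $\lambda$ by $1-w$ and $1-\lambda$ gives the corresponding bound with $R_S(\lambda)$. Sum over traders, use the fact that the broker sells no more than he buys, and let $\theta\to0$ slowly. This proves the first bound.

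For the second, the minimax theorem expresses $V$ as the supremum, over finitely supported lotteries of posted prices on the two sides, of

$$\text{revenue}-\text{outlay}-(\text{demand}-\text{supply})^+,$$

where all four quantities are expectations under the values $w_B,w_S$. Fix $\zeta>0$ and choose lotteries within $\zeta n$ of $V$. Withdraw offers from a fraction of buyers to eliminate any excess demand. This costs at most the excess. Then withdraw a further fraction $\zeta$ of the buyers' offers, and offer price $1$ to a fraction $\zeta$ of sellers. Expected supply now exceeds expected demand by at least $\zeta N$, and expected profit is at least $V-2\zeta n$.

Assign prices $r_i$ to traders in these proportions. For small $\xi>0$, offer seller $j$ the price $\min(r_j+\xi,1)$ and buyer $i$ the price $\max(r_i-\xi,0)$. Indifferent traders trade. In the manner of [10], cancel buyer $i$'s offer unless both of the following hold.

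- The empirical distributions of $t_{-i}$ lie in a fixed neighborhood of the truth, small enough that all values are within $\xi$ of $w_B$ or $w_S$ whatever $t_i$ is.
- The number of other buyers $j$ with an assigned price and $w_B(t_j)\ge r_j-2\xi$ is strictly less than the number of sellers $j$ with $w_S(t_j)\le r_j$.

These tests use only $t_{-i}$, and if any buyer passes them, sales do not exceed purchases. So this is an ex post mechanism. For small $\xi$, the law of large numbers shows that the probability of cancellation vanishes and that profit is at least $V-3\zeta n-o(n)$. Since $\zeta$ is arbitrary, the second bound follows. ∎

We now turn to exact clearing. In the next example the broker can tell the two possible distributions apart almost perfectly, but he cannot act on what he learns.

**Theorem 5** *Let $d=2$ and $M=N$, and require exact clearing of all mechanisms, including the benchmark. There are positive affine densities $f_+$, $f_-$ and $h$, and value functions for each $n$, such that every mechanism earns at most $\mathrm{OPT}(f,h)-n/32+o(n)$ for $f=f_+$ or for $f=f_-$.*

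**Proof:** Let $y_i$ be the first coordinate of $t_i$. Take $h=1$ and $f_\pm=1\pm(y_i-\frac12)$. Let $Y=1$ if the buyers' average $y_i$ exceeds $1/2$, and $Y=0$ otherwise. Divide the range of the second coordinate into $4m$ equal intervals, labelled by $(e_i,g_i,z_i)\in\{0,1\}^2\times\mathbb Z/m$.

A *box* is a product of $n$ two-point sets. Let $\mathcal J$ be the family of sets of $N$ traders. For large $m$ there is a map $J:(\mathbb Z/m)^n\to\mathcal J$ with the following property:

> For each $z$ and each $J_0\in\mathcal J$, some box has $z$ as a corner and has $J=J_0$ at all its other corners.

To see this, choose the values of $J$ independently and uniformly. The boxes $\prod_i\{z_i,z_i+r\}$, for $r=1,\dots,m-1$, share only the corner $z$. So the property fails with probability at most $m^n|\mathcal J|\,(1-|\mathcal J|^{-2^n})^{m-1}$, which is below one for large $m$.

Let the set of *high* traders be $J(z)$ if $\sum_ig_i$ is even, and its complement otherwise. Let $I_i$ indicate that $i$ is high. Then $\sum_iI_i=N$ and $E[I_i\mid t_{-i}]=\frac12$. Let $e\in\{0,1\}$ be the parity of $\sum_ie_i$, and define

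$$4v_i(t)=I_i+\frac en+2Y\cdot1_{\{i\text{ is a seller}\}}.$$

Take any mechanism that clears exactly. The alternating sum of $\sum_ix_i$ over the corners of any box of profiles is zero. (Walker [19] uses such sums to study budget balance.) We apply this twice.

First take a box in which each trader changes $e_i$ and keeps $(y_i,g_i,z_i)$. Give the positive sign to corners with $e=1$. Along each edge in direction $i$, the value $v_i$ is strictly higher at the positive end, so by (1) $x_i$ is weakly higher there. These differences sum to zero, so each is zero. Thus changing $e_i$ does not affect $x_i$.

Now fix $t_{-i}$ and take two signals with the same $I_i$. By changing $e_i$ we can give either one the strictly higher value without affecting $x_i$. They must therefore have the same $x_i$. Hence

$$x_i(t)=\chi_i(t_{-i})+c_i(t_{-i})I_i(t),\qquad\chi_i,c_i\ge0.$$

Second, fix $t$, a high trader $i$ and a low trader $j$. By the property of $J$, there is a box with corner $t$, along which the $y$, $e$ and $g$ components are constant, such that at every other corner the high set is that of $t$ with $j$ replacing $i$. A trader's own status changes on only two edges, namely those leaving $t$ in directions $i$ and $j$. The alternating sum gives $c_i(t_{-i})=c_j(t_{-j})$. So all the $c_i$ agree at every profile. Their common value is independent of each signal, and is therefore a constant $c$. Exact clearing gives $\sum_i\chi_i=(1-c)N$.

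By individual rationality, profit is at most the gains from trade, which equal

$$\frac14\Big(\sum_iI_ix_i-\sum_{\text{sellers}}I_j-2Y\sum_{\text{buyers}}x_i\Big).$$

The first two sums contribute $(1-c)N/2+cN-N/2=cN/2$ in expectation. Also $x_i\ge cI_i$, and $Y$ is independent of the $I_i$. Expected profit is thus at most

$$\frac{cN}8\big(1-2\Pr(Y=1)\big).$$

By symmetry, the probabilities of $Y=1$ under $f_+$ and $f_-$ add to one. So the mechanism's profits under the two densities add to at most zero.

A broker who knows the density is $f_+$ can earn zero by not trading. One who knows it is $f_-$ can set $x_i=I_i$, charge $1/4$ per unit and pay $(1/n+2Y)/4$ per unit. This is ex post incentive compatible and individually rational, and it clears exactly. Since $\Pr(Y=1)\to0$ under $f_-$, it earns $N/8-o(N)$. The two losses therefore add to at least $n/16-o(n)$. ∎

**Remark 4** The values in Theorem 5 are discontinuous and vary with $n$. The failure also differs from that found by Jehiel et al. [11], where generic values leave only trivial deterministic ex post mechanisms. Here a profitable mechanism exists, but the probability $c$ of using it cannot respond to any report. By Theorem 4, free disposal makes the loss per capita vanish for these same values.

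## 4 Conclusion

When buyers can be excluded, or a broker can discard units, market research can be conducted inside the market without a formula for the optimal mechanism. Under the density assumptions above, it is enough to optimize against a prior that predicts each signal well from the others.

Three limitations remain. First, the designer must know the value functions, and outside Corollary 1 the benchmark is the best ex post mechanism. Second, the adaptive mechanism is the solution of an optimization problem, and we make no claim that it can be computed quickly. Third, Theorem 5 leaves open whether exact clearing is compatible with adaptation under the continuous interdependence of Corollary 1.

Baliga and Vohra also ask how to design mechanisms for a small number of traders. Theorem 1 gives the sharp worst-case cost of designing for a wrong distribution with any number of buyers from two upward. Finding the best distribution-free mechanism for a given small market remains open.
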